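# A short proof of the nearest neighbor guarantee for the k-criteria TSP(1,2)

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short proof of a theorem of Angel, Bampis, Gourvès and Monnot ([ANGEL 05]; [ANGEL ch], Theorem 8). The theorem states that, for every $k\ge 3$, their heuristic KNN returns a $\frac{k-1}{k+1}$-approximate Pareto curve for the symmetric $k$-criteria Min $TSP(1,2)$. The note also shows that this guarantee is asymptotically sharp for KNN, and it shortens the proof of the same authors' general non-approximability bound ([ANGEL ch], Theorem 6). None of the proofs relies on an outside result.

### 1.1. *Distances one and two*

In $TSP(1,2)$, one seeks a shortest tour of a complete graph whose edges have distance 1 or 2. Every tour is within a factor 2 of the optimum, and yet the problem is **APX**-hard [PAPADIMITRIOU 93]. The nearest neighbor rule was analyzed for metric instances in [ROSENKRANTZ 77], and for distances in a bounded interval in [MONNOT 02]. For the maximization problem, Fisher, Nemhauser and Wolsey showed that the corresponding rule collects at least half of the optimal weight [FISHER 79].

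### 1.2. *Several criteria*

For two criteria, Angel, Bampis and Gourvès obtained the ratio $3/2$ by local search [ANGEL 04]. With Monnot, they then introduced KNN, a deterministic heuristic which builds one nearest neighbor tour for each ordering of the criteria and has ratio $2k/(k+1)$ for $k\ge3$. Manthey and Ram later reached $4/3$ for every fixed $k$ [MANTHEY 06]. Their algorithm is randomized and rests on multi-criteria matching, and their result does not give the guarantee of KNN.

The only analysis of KNN that I know of is due to its authors. In [ANGEL ch], it counts the edges of each of the $2^k$ distance vectors, groups the vectors by the number of twos in a prefix, and compares weighted sums over these groups (Lemmas 11 and 12, and relations (1.14)–(1.27)).

The proof below keeps two of their ideas. The first is to order the criteria by their values on the tour to be approximated. The second is that the nearest neighbor tour has at least half as many preferred edges as any other tour. This fact is their Lemma 11, essentially the 0/1 case of the bound in [FISHER 79], and it is reproved here by exhibiting a vertex cover. The simplification is that a single union bound replaces the classification of distance vectors, Lemma 12 and the decomposition that follows it. Only one count remains, and all coordinates are treated alike.

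For the negative result, the pigeonhole argument and the use of edge-disjoint tours also come from [ANGEL ch]. Here the required distances are written directly on such tours, which removes the copying and patching construction of their Lemma 10.

### 1.3. *Organization of the note*

Section 2 fixes the notation. Subsection 3.1 proves the non-approximability bound. Subsection 3.2, which does not depend on it, describes KNN and contains the main proof, followed by the example showing sharpness. Section 4 concludes.

## 2. Generalities

An instance is a complete undirected graph $G$ on $n\ge3$ vertices in which each edge $e$ has a distance $\vec d(e)\in\{1,2\}^k$. A *tour* is a Hamiltonian cycle $T$, and $\vec D_j(T)=\sum_{e\in T}\vec d_j(e)$. Thus exactly $\vec D_j(T)-n$ edges of $T$ have distance 2 on coordinate $j$.

A tour $T$ *$\varepsilon$-approximates* a tour $T^*$ if $\vec D_j(T)\le(1+\varepsilon)\vec D_j(T^*)$ for all $j$. A set of tours is an *$\varepsilon$-approximate Pareto curve* if every tour is $\varepsilon$-approximated by one of its members. The associated *ratio* is $1+\varepsilon$.

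The two lower-bound constructions use a standard family of tours on the vertex set $\{0,\dots,n-1\}$. For $1\le s<n/2$ with $s$ coprime to $n$, the edges $[v,\,v+s \bmod n]$ form a tour, denoted by $H_s$. These tours are pairwise edge-disjoint, since distinct $s,s'$ in this range satisfy $s\not\equiv\pm s' \pmod n$.

## 3. The k-criteria TSP(1,2)

### 3.1. *Non-approximability with a bounded number of tours*

THEOREM 1 ([ANGEL ch], Theorem 6).– *Let $k\ge2$ and $x\ge1$ be integers, and put $r(i,x)=\min\{r \mid x\le\binom{r+i-1}{r}-1\}$. There is an instance of the $k$-criteria $TSP(1,2)$ on which every $\varepsilon$-approximate Pareto curve with at most $x$ tours satisfies*

$$\varepsilon\ \ge\ \max_{i=2,\dots,k}\ \frac1{(2i-1)\,r(i,x)-1}.$$

PROOF.– Let $i$ attain the maximum and let $r=r(i,x)\ge1$. There are $\binom{r+i-1}{r}\ge x+1$ vectors $a=(a_1,\dots,a_i)$ of nonnegative integers with sum $r$. Choose $x+1$ of them. Let $n=rp$, where $p>2(xr+1)$ is prime. Then $H_1,H_{r+1},\dots,H_{xr+1}$ are $x+1$ edge-disjoint tours. Assign a different one, denoted by $T_a$, to each chosen vector $a$.

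Say that an edge has *color* $h$ if its distance is 1 on coordinate $h$ and 2 elsewhere. For each $a$ and each $h\le i$, give color $h$ to exactly $a_hn/r$ edges of $T_a$. Give color 1 to the edges outside these tours. Then $\vec D_h(T_a)=2n-a_hn/r$ for $h\le i$, and the first $i$ coordinates of every tour sum to $(2i-1)n$.

In a curve with at most $x$ tours, some tour $T$ must $\varepsilon$-approximate two tours $T_a$ and $T_b$ with $a\ne b$. Since $a$ and $b$ have the same sum, $T_b$ is shorter than $T_a$ by at least $n/r$ on one of the first $i$ coordinates. Hence

$$(2i-1)n=\sum_{h\le i}\vec D_h(T)\le(1+\varepsilon)\sum_{h\le i}\min\{\vec D_h(T_a),\vec D_h(T_b)\}\le(1+\varepsilon)\Big((2i-1)n-\frac nr\Big),$$

which gives $\varepsilon\ge 1/((2i-1)r-1)$. ∎

### 3.2. *The nearest neighbor heuristic*

Let $L$ be a permutation of $\{1,\dots,k\}$. The *rank* of an edge $e$ is the number of leading ones in the sequence $\vec d_{L(1)}(e),\dots,\vec d_{L(k)}(e)$. An edge has rank $k+1-q$ exactly when it is "$S_q$-preferred" in the terminology of [ANGEL ch], so their algorithm can be stated as follows.

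> **KNN.** For each permutation $L$, build a tour $T_L$:
>
> 1. Start at any vertex.
> 2. While unvisited vertices remain, move to one of them along an edge of largest possible rank, breaking ties arbitrarily.
> 3. Return to the starting vertex.
>
> Output the tours $T_L$.

#### 3.2.1. *Analysis of KNN*

THEOREM 2 ([ANGEL ch], Theorem 8).– *Let $k\ge3$. For any choice of starting vertices and any tie-breaking, the output of KNN is a $\frac{k-1}{k+1}$-approximate Pareto curve for the $k$-criteria $TSP(1,2)$.*

PROOF.– Let $T^*$ be any tour. Since KNN tries every permutation, we may number the criteria so that $\vec D_1(T^*)\le\dots\le\vec D_k(T^*)$ and consider the tour $T$ built for the identity permutation. Fix a coordinate $j$. Call an edge *good* if it has distance 1 on all the coordinates $1,\dots,j$, that is, if its rank is at least $j$. Let $C$ be the set of vertices that $T$ leaves by a good edge. Then

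$$\vec D_j(T)\le 2n-|C|. \tag{1}$$

Every good edge of $G$ has an endpoint in $C$. Indeed, the edge was available when the algorithm left the first-visited of its two endpoints, so the edge chosen there was good too. As $T^*$ has two edges at each vertex, it contains at most $2|C|$ good edges.

Each remaining edge of $T^*$ has distance 2 on some coordinate $i\le j$. Therefore

$$n-2|C|\ \le\ \sum_{i\le j}\big(\vec D_i(T^*)-n\big)\ \le\ k\big(\vec D_j(T^*)-n\big). \tag{2}$$

Using (2), then $k+1\ge4$, and then (1), we obtain

$$2k\,\vec D_j(T^*)\ \ge\ 2(k+1)n-4|C|\ \ge\ (k+1)\big(2n-|C|\big)\ \ge\ (k+1)\,\vec D_j(T).$$

Thus $\vec D_j(T)\le\big(1+\frac{k-1}{k+1}\big)\vec D_j(T^*)$ for every $j$. ∎

REMARK.– The sum in (2) has only $j$ terms, so $k$ may be replaced by $\max\{j,3\}$ in the last two displays. For $j\ge3$, this gives the finer ratio $2j/(j+1)$ on the $j$-th coordinate of the ordering, which is also obtained in [ANGEL ch]. For $j\le2$, it gives the ratio $3/2$, whatever the value of $k$. In particular, it proves the guarantee of their bicriteria heuristic 2NN ([ANGEL ch], Theorem 4), which is KNN for $k=2$ with a particular way of breaking ties.

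#### 3.2.2. *Sharpness of the bound*

A sharpness example is given in [ANGEL ch] for two criteria. The following one covers the range of Theorem 2.

THEOREM 3.– *For every $k\ge3$ and every $\varepsilon<\frac{k-1}{k+1}$, there is an instance on which no execution of KNN returns an $\varepsilon$-approximate Pareto curve.*

PROOF.– Let $n>2k$ be prime. For $s=1,\dots,k$, give the edges of $H_s$ distance 2 on coordinate $s$ and distance 1 elsewhere. Give all other edges distance $(2,\dots,2)$. For a permutation $L$, the edges of largest rank are exactly those of $H_{L(k)}$. From any starting vertex, KNN therefore follows this cycle all the way round. Its output is $\{H_1,\dots,H_k\}$, and $\vec D_s(H_s)=2n$ for each $s$.

Now split $\{0,\dots,n-1\}$ into intervals $I_1,\dots,I_k$ of size at most $\lceil n/k\rceil$. The edges $[v,v+s]$ with $v,v+s\in I_s$ partition $I_s$ into at most $s$ paths, one for each residue modulo $s$ that occurs in $I_s$. (A path may be a single vertex.) Join the paths of all the intervals into a tour $T^*$, using at most $k^2$ further edges.

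An edge of $T^*$ with distance 2 on coordinate $s$ is either a joining edge or one of the at most $|I_s|-1\le n/k$ path edges in $I_s$. So $\vec D_s(T^*)\le n+n/k+k^2$ for every $s$. If some $H_s$ $\varepsilon$-approximates $T^*$, then

$$1+\varepsilon\ \ge\ \frac{2n}{n+n/k+k^2}.$$

The right side tends to $1+\frac{k-1}{k+1}$ as $n$ grows, so this inequality fails for large $n$. ∎

## 4. Concluding remarks

The proof of Theorem 2 uses one property of the nearest neighbor rule: for each prefix of the criteria, the vertices left by a good edge cover all the good edges. Any procedure that returns, for each ordering of the criteria, an oriented tour with this property has the same guarantee. By Theorem 3, neither a finer analysis nor a better choice of starting vertices or ties can improve the worst-case ratio of KNN for $k\ge3$.

## 5. Bibliography

[ANGEL 04] ANGEL E., BAMPIS E., GOURVÈS L., "Approximating the Pareto curve with local search for the bicriteria TSP(1,2) problem", *Theoretical Computer Science*, vol. 310, p. 135-146, 2004.

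[ANGEL 05] ANGEL E., BAMPIS E., GOURVÈS L., MONNOT J., "(Non)-Approximability for the multi-criteria TSP(1,2)", *Proc. of FCT'05, LNCS*, vol. 3623, p. 329-340, 2005.

[ANGEL ch] ANGEL E., BAMPIS E., GOURVÈS L., MONNOT J., "(Non)-Approximability results for the multi-criteria Min and Max TSP(1,2)", book chapter.

[FISHER 79] FISHER M. L., NEMHAUSER G. L., WOLSEY L. A., "An analysis of approximations for finding a maximum weight Hamiltonian circuit", *Operations Research*, vol. 27(4), p. 799-809, 1979.

[MANTHEY 06] MANTHEY B., SHANKAR RAM L., "Approximation algorithms for multi-criteria traveling salesman problems", *Proc. of WAOA'06, LNCS*, vol. 4368; arXiv:cs/0606040.

[MONNOT 02] MONNOT J., "Approximation results toward nearest neighbor heuristic", *Yugoslav Journal of Operations Research*, vol. 12(1), p. 11-16, 2002.

[PAPADIMITRIOU 93] PAPADIMITRIOU C. H., YANNAKAKIS M., "The traveling salesman problem with distances one and two", *Mathematics of Operations Research*, vol. 18(1), p. 1-11, 1993.

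[ROSENKRANTZ 77] ROSENKRANTZ D. J., STEARNS R. E., LEWIS II P. M., "An analysis of several heuristics for the traveling salesman problem", *SIAM Journal on Computing*, vol. 6, p. 563-581, 1977.
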